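# Short Proofs for Percentile Optimization in Markov Decision Processes with Parameter Uncertainty

Claude

*Autonomous unpublished manuscript*

When the parameters of a Markov decision process are random, policies can be compared by the return that they guarantee with a given probability. Delage and Mannor proved that optimizing this percentile criterion is NP-hard. In this paper, we replace their six-step reduction with a single observation: two adjacent vertices of a graph cannot each outweigh the other. The new proof works under the same restrictions on the process and covers every fixed risk level. We also give a short proof of their approximation guarantee for Dirichlet transitions, using second moments only.

*Subject classifications:* Dynamic programming: Markov, finite state. Analysis of algorithms: computational complexity.

## 1. Introduction

The rewards and transition probabilities of a Markov decision process (MDP) are seldom known exactly. A fleet manager, for instance, may have to choose a maintenance policy from a short record of breakdowns, and may want a budget that covers the expected cost with 95% confidence. The percentile criterion of Delage and Mannor (2010) formalizes this goal. They showed that it leads to a second order cone program when the rewards are Gaussian (their Theorem 1). They also showed that it is NP-hard to optimize in general (their Theorem 3 and Corollary 1), and that a second order approximation is nearly optimal for Dirichlet transitions (their Theorem 4).¹

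We take the hardness result to be the main theorem. It has the longest proof, and it motivates later work on robust approximations (*e.g.*, Behzadian et al. (2021)). The original proof is the only one we know of for this problem, and it is still the one cited (*e.g.*, Benyamine et al. (2026)). It reduces from 3SAT with two scenarios per variable and one per clause. Their probabilities are tuned so that a feasible policy must be deterministic at the states that represent variables, and can therefore be read as a truth assignment.

Several neighboring problems are known to be hard. These include value-at-risk portfolio selection (Benati and Rizzi (2007)) and linear programming with joint chance constraints (Luedtke et al. (2010)). Two reductions from independent set are closest to ours. Alamdari et al. (2024) use one for the problem of finding a policy that is optimal for as many given reward functions as possible. Amaldi and Kann (1995) use one for maximum feasible subsystems. As we recall it, their reduction for binary variables already contains the linear forms of Equation (3) below, so we do not claim these forms as new.

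In this paper we show that the policy need not be forced to be deterministic. With one equally likely scenario per vertex of a graph, the scenarios in which *any* policy earns a positive return form an independent set. The variable gadgets, the clause gadgets and the tuned probabilities all become unnecessary. The only outside result that this proof uses is the NP-completeness of the independent set problem.

Section 2 states the problem. Section 3 proves the main theorem (Theorem 2), after a brief proof of the Gaussian case for which we claim no novelty. Section 4 extends hardness to uncertain transitions and proves the Dirichlet guarantee, replacing an infinite series and the estimates of all Dirichlet moments with one matrix identity. The rate obtained is $O(1/\sqrt{\epsilon M})$ for risk level $\epsilon$ and $M$ observations per state-action pair. The preprint of Delage and Mannor writes $o(\cdot)$ here. Appendix A shows that this stronger form is true as $\epsilon\to0$ and false as $M\to\infty$.

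## 2. Background

### 2.1. The chance constrained problem

We consider an MDP with a finite set $S$ of $N$ states, a finite action set $A$, transition probabilities $P(s,a,j)$, a reward vector $r\in\mathbb R^S$, an initial distribution $q$, and a discount factor $\alpha\in[0,1)$. Let $\Upsilon$ be the set of randomized stationary policies. A policy $\pi\in\Upsilon$ has transition matrix $P_\pi(s,j)=\sum_a\pi(s,a)P(s,a,j)$ and return

$$g(\pi)=\sum_{t=0}^\infty \alpha^t q^\top P_\pi^{\,t}\, r=q^\top(I-\alpha P_\pi)^{-1}r .$$

When $r$ or $P$ is random, we write $\tilde r$ or $\tilde P$. The parameters are drawn once, and the policy is chosen without seeing them. For $\epsilon\in(0,1)$, the problem is

$$\underset{\pi\in\Upsilon}{\text{maximize}}\quad \mathcal Y(\pi):=\max\{y\in\mathbb R:\ \mathbb P(g(\pi)\ge y)\ge1-\epsilon\}. \tag{1}$$

We denote its optimal value by $y^*$.

### 2.2. Notation

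We write $P_a$ for the matrix $P(\cdot,a,\cdot)$, $\Phi$ for the standard normal distribution function, and $u\sim v$ for adjacency in a graph. The norm $\|\cdot\|$ is the maximum norm on vectors and the induced norm (largest absolute row sum) on matrices. Stochastic matrices have norm one, so $\|(I-\alpha P_\pi)^{-1}\|\le 1/(1-\alpha)$.

## 3. Percentile optimization under uncertain rewards

Throughout this section the transitions are known. We first recall the tractable case and then prove the main theorem.

### 3.1. Rewards with a Gaussian distribution

The following argument combines occupation measures (Puterman (1994)) with the formula for a Gaussian quantile (Prékopa (1995)), as the original does. We write out both steps.

**THEOREM 1.** *Let $\tilde r$ be Gaussian with mean $\mu$ and covariance $\Sigma$, and let $\epsilon\in(0,1/2]$. Then $y^*$ is the optimal value of the second order cone program*

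$$\begin{aligned}
\underset{d,\ (\rho_a)_{a\in A}}{\text{maximize}}\quad & d^\top\mu-\Phi^{-1}(1-\epsilon)\,\|\Sigma^{1/2}d\|_2\\
\text{subject to}\quad & \rho_a\ge0,\qquad d=\sum_a\rho_a,\qquad d^\top=q^\top+\alpha\sum_a\rho_a^\top P_a .
\end{aligned}\tag{2}$$

*An optimal solution gives an optimal policy $\pi(s,a)=\rho_a(s)/d(s)$, with $\pi(s,\cdot)$ uniform when $d(s)=0$.*

*Proof of Theorem 1.* The first two constraints say that $d\ge0$ and $\rho_a(s)=d(s)\pi(s,a)$ for some policy $\pi$, which can be taken as in the statement. The third then reads $d^\top=q^\top+\alpha d^\top P_\pi$. For each $\pi$ this has the unique solution $d^\top=q^\top(I-\alpha P_\pi)^{-1}$, which is nonnegative. Thus every policy gives a feasible point, and every feasible point arises in this way.

The return $g(\pi)=d^\top\tilde r$ is Gaussian with mean $d^\top\mu$ and standard deviation $\|\Sigma^{1/2}d\|_2$, so the objective equals $\mathcal Y(\pi)$. It is concave in $d$ because $\Phi^{-1}(1-\epsilon)\ge0$. $\square$

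### 3.2. Complexity under a general distribution

A set of vertices is *independent* if no two of them are adjacent. Given a graph with $n$ vertices and an integer $1\le k\le n$, it is NP-complete to decide whether there is an independent set of size $k$. This is the clique problem of Karp (1972) in the complementary graph.

**THEOREM 2.** *Fix any rational $\alpha,\epsilon\in(0,1)$. Problem (1) with uncertain rewards is NP-hard. This holds even with two actions, known deterministic transitions, and a reward vector drawn uniformly from an explicit list of vectors in $\{-1,0,1\}^S$.*

*Proof of Theorem 2.* Let $G$ be a graph with $n$ vertices. The states are the vertices, a copy $u'$ of each vertex $u$, and an absorbing state. The process starts at a uniformly random vertex. At vertex $u$, action 1 leads to $u'$. Every other move leads to the absorbing state. To draw the rewards, pick a vertex $v$ uniformly at random, and pay $1$ at $v'$, $-1$ at the copies of the neighbors of $v$, and $0$ elsewhere.

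If the policy takes action 1 at $u$ with probability $x_u$, its return in scenario $v$ is

$$g_v=\frac{\alpha}{n}\Big(x_v-\sum_{u\sim v}x_u\Big). \tag{3}$$

When $g_v>0$, we have $x_v>x_u$ for every neighbor $u$ of $v$. Hence the vertices with $g_v>0$ form an independent set. Conversely, if $x$ is the indicator of an independent set, then $g_v=\alpha/n$ on that set. Therefore

$$y^*>0\iff G\text{ has an independent set with at least }(1-\epsilon)n\text{ vertices.} \tag{4}$$

Any instance $(G,k)$ can be padded to match the right-hand side. Adding an isolated vertex while raising $k$ by one increases $k-(1-\epsilon)n$ by $\epsilon$. Adding a vertex adjacent to all others decreases it by $1-\epsilon$. Neither operation changes the answer. Both steps are shorter than one, so $O(n)$ of them bring $k-(1-\epsilon)n$ into $[0,1)$. Then $k=\lceil(1-\epsilon)n\rceil$, and (4) decides the instance. $\square$

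The only relevant decision occurs at time 0, and the only reward at time 1. Like the original, the proof therefore applies unchanged to nonstationary policies and to rewards that are redrawn in each period. Finding an optimal policy is also hard, because its value is obtained by sorting the $n$ numbers $g_v$.

The proof gives a little more. We always have $g_v\le\alpha/n$, and $x=0$ earns zero, so $y^*$ is either $\alpha/n$ or $0$. Hence it is NP-hard to approximate $y^*$ within any multiplicative factor.

## 4. Percentile optimization under uncertain transitions

We now assume that the rewards are known and the transitions are random.

### 4.1. Complexity under a general distribution

As in Delage and Mannor (2010), a random reward can be replaced by a random move to a state whose reward is known.

**COROLLARY 1.** *Fix any rational $\alpha,\epsilon\in(0,1)$. Problem (1) with uncertain transitions is NP-hard, even with two actions, known rewards in $\{-1,0,1\}$, and equally likely deterministic scenarios.*

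*Proof of Corollary 1.* The states are the vertices of $G$, which pay nothing, and three states labeled $-1,0,1$, which pay their labels. The process starts at a uniformly random vertex. In scenario $v$, action 1 takes vertex $u$ to state $1$ if $u=v$, and to state $-1$ if $u\sim v$. Every other move leads to state $0$. The return is again given by (3), so the rest of the proof of Theorem 2 applies. $\square$

### 4.2. The Dirichlet model

Suppose that each row $\tilde P(s,a,\cdot)$ has a Dirichlet prior and that at least $M\ge1$ transitions have been observed from each pair $(s,a)$. The posterior of a row is then Dirichlet, with parameters summing to some $\beta\ge M$. An entry with mean $p_j$ has variance $p_j(1-p_j)/(\beta+1)$, so the variances in a row sum to less than $1/M$.

Let $\Delta=\tilde P-\mathbb E\tilde P$ and $\Delta_\pi=\tilde P_\pi-\mathbb E\tilde P_\pi$. The Cauchy–Schwarz and Jensen inequalities give

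$$\mathbb E\|\Delta_\pi\|^2\le N\sum_{s,j}\mathbb E\big[\Delta_\pi(s,j)^2\big]\le N\sum_{s,a}\pi(s,a)\sum_j\mathbb E\big[\Delta(s,a,j)^2\big]<\frac{N^2}{M}. \tag{5}$$

This is the only property of the posterior that Theorem 3 uses.

### 4.3. Near optimality of the second order approximation

Let $X_\pi=(I-\alpha\,\mathbb E\tilde P_\pi)^{-1}$, and let $\bar g(\pi)=q^\top X_\pi r$ be the return in the mean model.

**DEFINITION 1** (Delage and Mannor (2010)). The second order approximation of the expected return is

$$\mathbb F(\pi)=\bar g(\pi)+\alpha^2q^\top X_\pi\,\mathbb E(\Delta_\pi X_\pi\Delta_\pi)\,X_\pi r .$$

The original analysis estimates the mean and variance of $g(\pi)$ through an infinite series in $\Delta_\pi$.² We instead compare both $\mathcal Y$ and $\mathbb F$ with $\bar g$. The perturbation bound that we use is a form of the simulation lemma of Kearns and Singh (2002). Behzadian et al. (2021) likewise bound the percentile through a high-probability set of models, in their case for robust policies.

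**THEOREM 3.** *Let $\epsilon\in(0,1/2]$ and $C=N^2\|r\|/(1-\alpha)^3$. Every maximizer $\hat\pi$ of $\mathbb F$ over $\Upsilon$ satisfies*

$$y^*-\mathcal Y(\hat\pi)\le\frac{4C}{\sqrt{\epsilon M}} .$$

*Proof of Theorem 3.* Fix $\pi$ and put $\eta=C/\sqrt{\epsilon M}$. By Definition 1 and (5),

$$|\mathbb F(\pi)-\bar g(\pi)|\le C/M\le\eta. \tag{6}$$

The identity $(I-\alpha\tilde P_\pi)^{-1}-X_\pi=\alpha(I-\alpha\tilde P_\pi)^{-1}\Delta_\pi X_\pi$ gives

$$|g(\pi)-\bar g(\pi)|\le\frac{\|r\|\,\|\Delta_\pi\|}{(1-\alpha)^2}.$$

By (5) and Markov's inequality, $\mathbb P(\|\Delta_\pi\|>N/\sqrt{\epsilon M})<\epsilon$. Hence

$$\mathbb P\big(|g(\pi)-\bar g(\pi)|>\eta\big)<\epsilon\le1-\epsilon .$$

So $y=\bar g(\pi)-\eta$ satisfies the chance constraint in (1), and no $y>\bar g(\pi)+\eta$ does. Together with (6), this yields $|\mathcal Y(\pi)-\mathbb F(\pi)|\le2\eta$ for every $\pi$. Consequently,

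$$\mathcal Y(\pi)\le\mathbb F(\pi)+2\eta\le\mathbb F(\hat\pi)+2\eta\le\mathcal Y(\hat\pi)+4\eta. \qquad\square$$

The proof does not use independence between rows. It also shows that an optimal policy for the mean model is within $2\eta$ of $y^*$, so the second order term is not needed to reach this rate.

## 5. Conclusion

We showed that the hardness of percentile optimization follows from one formula, Equation (3), in which the profitable scenarios of any policy form an independent set. The same formula handles uncertain rewards and uncertain transitions at every fixed risk level, and it rules out multiplicative approximation. For Dirichlet transitions, near optimality follows from a variance bound and a resolvent identity.

## Appendix A: The rate in Theorem 3

The preprint of Delage and Mannor states the loss as $o(1/\sqrt{\epsilon M})$. The survey of Ghavamzadeh et al. (2015) reports the theorem with $O(1/\sqrt{\epsilon M})$, which is the form proved above. The next result settles the little-$o$ statement in each of the two limits. It is not used elsewhere in the paper.

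**PROPOSITION 1.** *(i) In the setting of Theorem 3, let $L=\log(2N^2|A|/\epsilon)$. Then $y^*-\mathcal Y(\hat\pi)\le4C\sqrt{L/M}$. This is $o(1/\sqrt{\epsilon M})$ as $\epsilon\to0$, uniformly in $M$.*

*(ii) Fix $\epsilon\in(0,1/2)$. There are a two-state, two-action MDP with uniform priors and a sequence of data sets with $M\to\infty$ such that*

$$\liminf\ \sqrt M\,\big(y^*-\mathcal Y(\hat\pi)\big)\ge\tfrac38\,\Phi^{-1}(1-\epsilon)>0 .$$

*Proof of Proposition 1.* (i) By Theorem 1 of Marchal and Arbel (2017), a Beta variable $B$ whose parameters sum to $\beta$ satisfies $\mathbb E e^{\lambda(B-\mathbb EB)}\le e^{\lambda^2/(8(\beta+1))}$ for all real $\lambda$. Each entry of $\tilde P$ is such a variable, so Chernoff's bound gives $\mathbb P(|\Delta(s,a,j)|>t)\le2e^{-2Mt^2}$. A union bound over the $N^2|A|$ entries shows that $\mathbb P(\|\Delta_\pi\|>N\sqrt{L/M})<\epsilon$. Since $L>1$, the proof of Theorem 3 now applies with $\eta=C\sqrt{L/M}$.

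(ii) Take $S=\{0,1\}$, $A=\{a_1,a_2\}$, $r(s)=s$ and $\alpha=1/2$, and start in state $0$. Let $M=m^4$ with $m$ even. Suppose that $(0,a_1)$ is observed $M$ times, with $M/2+m$ moves to state $1$. Each other pair is observed $M^2$ times, with the outcomes evenly split. Then $\tilde P(0,a_1,1)$ has mean $1/2+\delta$, where $\delta=m/(M+2)$. The other three probabilities of moving to state $1$ have mean $1/2$ and variance $O(M^{-2})$. Note that $M\delta\to\infty$ and $\sqrt M\delta\to0$.

Write $p=\tilde P_\pi(0,1)$, $p'=\tilde P_\pi(1,1)$ and $x=\pi(0,a_1)$. Solving the two Bellman equations gives

$$g(\pi)=\frac{2p}{2+p-p'},\qquad \bar g(\pi)=h\big(\tfrac12+x\delta\big),\qquad\text{where } h(z)=\frac{4z}{3+2z}.$$

We have $h'\ge12/25$ on $[0,1]$ and $h'(1/2)=3/4$. Let $\hat x=\hat\pi(0,a_1)$. Comparing $\hat\pi$ with the policy that always plays $a_1$, and using (6), we get $\frac{12}{25}(1-\hat x)\delta\le2C/M$. Hence $\hat x\to1$.

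By the central limit theorem for Beta variables, $\sqrt M(\tilde P(0,a_1,1)-1/2)$ converges in law to $\mathcal N(0,1/4)$. Under $\hat\pi$, therefore, $\sqrt M(p-1/2)$ has the same limit, while $\sqrt M(p'-1/2)\to0$ in probability. By the delta method, $\sqrt M(g(\hat\pi)-1/2)$ converges in law to $\mathcal N(0,(3/8)^2)$. The limit has a continuous, strictly increasing distribution function, so the quantiles converge:

$$\mathcal Y(\hat\pi)=\frac12-\frac{3\,\Phi^{-1}(1-\epsilon)}{8\sqrt M}+o(M^{-1/2}).$$

Under the policy that always plays $a_2$, $\sqrt M(g-1/2)\to0$ in probability. Thus $y^*\ge1/2-o(M^{-1/2})$, and the claim follows. $\square$

## Notes

¹ Statements and theorem numbers from Delage and Mannor (2010) refer to the preprint version marked as submitted on November 15, 2006.

² The matrix series $\sum_k(\alpha X_\pi\Delta_\pi)^k$ can diverge with positive probability. Take two states, one action, $\alpha=0.8$ and $\operatorname{tr}\mathbb E\tilde P=3/2$. Then $\alpha X_\pi\Delta_\pi$ has the eigenvalue $\frac43(\operatorname{tr}\tilde P-\frac32)$, which is below $-1$ whenever $\operatorname{tr}\tilde P<3/4$. The identity used in Theorem 3 holds for every realization.
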